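# Nonparametric Regression with Nonregular Errors: How Much Laplace Noise in the Covariates Is Tolerable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the errors of a regression model are symmetric, have bounded support, and have extreme value index $\alpha<2$. A regression function of smoothness $\beta$ in $d$ variables can then be estimated at a point with rate $n^{-\beta/(\alpha\beta+d)}$. We add Laplace errors of known scale $\tau=\tau_n\in[0,1]$ to the covariates and show that this rate survives if and only if $\tau=O(n^{-\max(\beta,1)/(\alpha\beta+d)})$. For every $\tau$ we construct an estimator that uses $\alpha$ and $\beta$, but neither the error density nor the covariate density. Its rate is minimax, including logarithmic factors, when $\beta\le1$, and also when $d\ge2$ and $\alpha\ge1$. If $\tau>0$ is fixed, and $\beta\le1$ or $d\ge2$, the minimax rate is faster than the classical deconvolution rate exactly when $\alpha\le3/2$.

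## 1 Introduction

Consider first a single location parameter. Let $f$ be a density on $[-a,a]$ that is smooth inside and behaves like $x^{\alpha-1}$ at distance $x$ from either endpoint, with $0<\alpha<2$. A shift by $\delta$ moves $f$ by order $\delta^\alpha$ in squared Hellinger distance, and the extreme observations locate it to within $n^{-1/\alpha}$.

This information can be degraded in two ways. If $f$ is *blurred* by a smooth density of width $\tau\gg\delta$, the squared distance drops to $\delta^2\tau^{\alpha-2}$. If $f$ is *masked* by mixing it with a positive background, the singularities remain, but they now lie inside the support. For $\alpha\le1$ this does no harm. For $1<\alpha<3/2$ the squared distance becomes $\delta^{2\alpha-1}$, and for $\alpha>3/2$ it has the regular order $\delta^2$. For such singularities see Ibragimov and Has'minskii (1981). We will see that errors in the covariates of a regression model cause both blurring and masking, in addition to the usual cost of deconvolution.

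Let $Y=r(X)+\varepsilon$, where $X$ is $d$-dimensional and $\varepsilon$ is symmetric with a density as above. For $r$ Hölder at a point with exponent $\beta\le1$, Müller and Wefelmeyer (2010) show that a local mid-range of the responses has rate $n^{-\beta/(\alpha\beta+d)}$. For one-sided errors, Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) treat higher smoothness and prove lower bounds. In these papers the covariates are exact. We ask how far this requirement can be relaxed, and observe $W=X+\tau U$ in place of $X$. Here $U$ has a Laplace distribution of even order $\sigma$, and $\tau=\tau_n\in[0,1]$ is known.

In Section 2 we describe a rate $\delta_n$ with up to three regimes in $\tau$. Take for example uniform errors, $d=\beta=\sigma=2$. Then

$$
\delta_n=\begin{cases}n^{-1/2},&\tau\le n^{-1/2},\\ (\tau/n)^{1/3},&n^{-1/2}\le\tau\le n^{-1/5},\\ (\tau^4/n)^{2/9},&n^{-1/5}\le\tau\le1.\end{cases}
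$$

In Section 3 we show that $\delta_n$ is attainable for all $\alpha<2$, $\beta$, $d$ and $\tau$; see Theorem 1. In Section 4 we show that it cannot be improved, even if the densities of $\varepsilon$ and $X$ are known; see Theorem 2. This lower bound covers all $\tau$ when $\beta\le1$, and all $\tau$ when $d\ge2$ and $\alpha\ge1$. For the other parameters it covers the first two regimes and, if $d\ge2$, fixed $\tau$. In Section 5 we deduce, for all $\alpha<2$, $\beta$ and $d$, the exact order of the largest $\tau$ that preserves the error-free rate.

For fixed $\tau$ the benchmark is the deconvolution rate $n^{-\beta/(2\beta+d+2\sigma)}$. Fan and Truong (1993) prove it optimal for $d=1$ in a model that does not prescribe nonregular response errors; see also Fan and Masry (1992) and Delaigle, Fan and Carroll (2009). Vanishing measurement errors are studied by Delaigle (2008) and Evdokimov and Zeleneev (2024), without nonregularity. Hall and Simar (2002), Goldenshluger and Tsybakov (2004) and Kneip, Simar and Van Keilegom (2015) estimate boundaries when the noise affects the variable whose endpoint is sought. Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) recover a planar curve from the support of data with bounded noise. In our model the support is of little help, since an observation with $W$ near zero may come from any value of $X$.

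## 2 The model and the rate

We observe $n$ independent copies of $(W,Y)$, where

$$
Y=r(X)+\varepsilon,\qquad W=X+\tau U,
$$

and $X$, $U$, $\varepsilon$ are independent. We want to estimate $r(0)$. Fix $\alpha\in(0,2)$ and positive constants $\beta,c_1,c_2,L$. Let $\mathcal P$ denote the polynomials on $\mathbb R^d$ of degree less than $\beta$.

**Assumption F$_\alpha$** *The density $f$ of $\varepsilon$ is symmetric, vanishes outside some interval $(-a,a)$, and fulfills*

$$
c_1(a-|y|)^{\alpha-1}\le f(y)\le c_2(a-|y|)^{\alpha-1},\qquad |y|<a.
$$

**Assumption G** *The density $g$ of $X$ is at most $c_2$ everywhere and at least $c_1$ on the unit ball.*

**Assumption R$_\beta$** *There is $p\in\mathcal P$, with coefficients bounded by $L$, such that $|r(z)-p(z)|\le L|z|^\beta$ for $|z|\le1$.*

**Assumption U$_\sigma$** *The characteristic function of $U$ is $(1+|\xi|^2)^{-\sigma/2}$ with $\sigma\in\{2,4,\dots\}$. Both $\sigma$ and $\tau=\tau_n\in[0,1]$ are known.*

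The endpoint $a$ is unknown, but F$_\alpha$ confines it between two positive constants. The constants hidden in $\lesssim$ and $\asymp$ do not depend on $n$, on $\tau$, or on $(r,f,g)$ within these classes. Throughout, $n$ is large.

Set

$$
\beta'=\min(\beta,1),\qquad \gamma=\min\{2-\alpha,\ \max(3-2\alpha,0)\},
$$

$$
A_0=2\beta+d-(2-\alpha)\beta',\qquad A_1=2\beta+d+2\sigma-\gamma\beta'.
$$

The two critical noise levels are

$$
\tau_0=n^{-\max(\beta,1)/(\alpha\beta+d)},\qquad \tau_1=n^{-1/A_0}.
$$

They coincide for $\beta\le1$, while $\tau_0/\tau_1\to0$ for $\beta>1$. Our rate is

$$
\delta=\delta_n=\begin{cases}
n^{-\beta/(\alpha\beta+d)},&\tau\le\tau_0,\\
(n\tau^{\alpha-2})^{-\beta/(2\beta+d)},&\tau_0<\tau\le\tau_1,\\
\tau^\beta\,(n\tau^{A_0}\ell_n)^{-\beta/A_1},&\tau>\tau_1,
\end{cases}\tag{2.1}
$$

where $\ell_n=\log(e\tau/\tau_1)$ if $\alpha=3/2$, and $\ell_n=1$ otherwise.

The proofs use (2.1) through a single balance relation. Introduce the bandwidth $b=\delta^{1/\beta}$ and

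$$
N=nb^d(1+\tau/b)^{-2\sigma},\qquad t=\delta+\min(b,\tau)^{\beta'},\qquad \rho=\delta+\tau^{\beta'}.
$$

Here $N$ is the effective local sample size, $t$ is the depth to which the boundary is blurred, and $\rho$ is the depth to which it can be masked. Put

$$
m(s)=\begin{cases}s^{\alpha-1},&\alpha\le1,\\(s+\rho)^{\alpha-1},&\alpha>1,\end{cases}
\qquad I(x)=\int_x^4\frac{s^{2\alpha-4}}{m(s)}\,ds.
$$

Splitting the integral at $\rho$ gives, for $0<x\le\rho$,

$$
I(x)\asymp\begin{cases}\rho^{\alpha-2}(\rho/x)^\gamma,&\alpha\ne3/2,\\ \rho^{-1/2}\log(e\rho/x),&\alpha=3/2.\end{cases}\tag{2.2}
$$

In the first regime of (2.1) we have $\tau\le b$ and $t\asymp\rho\asymp\delta$. In the second, $\delta\le\tau\le b$ and $t\asymp\rho\asymp\tau$. In the third, $b\le\tau$, $t\asymp b^{\beta'}$ and $\rho\asymp\tau^{\beta'}$. Inserting these orders into (2.2), we obtain in each regime

$$
N\delta^2I(t)\asymp1.\tag{2.3}
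$$

We also have $b\to0$. Since $I(t)\lesssim\delta^{\alpha-2}$, it follows that $N\to\infty$.

## 3 An estimator

We split the sample into two halves. With the first half we locate the two boundaries $u_\pm=p\pm a$, and with the second we improve on their average. The splitting affects only constants, so we continue to write $n$ for the size of each half. For $q\in\mathcal P$ let $\|q\|=\sup_{|z|\le b}|q(z)|$.

**Unbiased statistics.** Let $\mathcal D=(1-\tau^2\Delta_z)^{\sigma/2}$, where $\Delta_z$ is the Laplacian in $z$. This is a differential operator. If $h(z,y)$ is smooth with compact support, Fourier inversion gives $E[\mathcal Dh(z+\tau U,y)]=h(z,y)$. Hence

$$
S(h)=\frac1n\sum_{i=1}^n\mathcal Dh(W_i,Y_i)
$$

has expectation $E[h(X,Y)]$. This is the device of Stefanski and Carroll (1990).

We call $h$ a *layer function* of width $s\in[t,1]$ at the upper boundary if

$$
h(z,y)=b^{-d}k(z/b)\,\psi\Big(\frac{y-q(z)}s\Big),\qquad q\in\mathcal P,\quad\|q-u_+\|\lesssim s.
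$$

Here $k$ and $\psi$ are taken from fixed finite sets of smooth functions supported in the unit ball and in $[-1,1]$, respectively. Layer functions at the lower boundary are defined and treated in the same way.

For $\beta\le1$ the polynomial $q$ is constant, and the $z$-derivatives of $h$ of order $i$ are $O(b^{-d-i})$. For $\beta>1$ the derivatives of $p$ are bounded, and those of $q-u_+$ of order $i$ are $O(sb^{-i})$ by the equivalence of norms on $\mathcal P$. The $z$-derivatives of $h$ of order $i$ are then $O(b^{-d}\min(b,s)^{-i})$. Moreover, $s\ge\min(b,\tau)$ implies $\tau/\min(b,s)\le1+\tau/b$. In both cases,

$$
|\mathcal Dh(w,y)|\lesssim b^{-d}(1+\tau/b)^\sigma\,\mathbf 1\big(|w|\le b,\ |y-u_+(w)|\le Cs\big).\tag{3.1}
$$

Next we show that

$$
P\big(|W|\le b,\ |Y-u_+(W)|\le Cs\big)\lesssim b^d\,s\,m(s).\tag{3.2}
$$

For $\alpha\le1$, condition on $(X,U)$. An interval of length $2Cs$ has probability $O(s^\alpha)$ under $f$, and $P(|W|\le b)\lesssim b^d$.

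For $\alpha>1$, the density of $(W,Y)$ at $(w,y)$ is at most $c_2E[f(y-r(w-\tau U))]$. Let $(w,y)$ lie in the set appearing in (3.1). If $|w-\tau U|\le1$, then R$_\beta$ gives $|r(w-\tau U)-p(w)|\lesssim\delta+|\tau U|^{\beta'}$, and therefore

$$
f(y-r(w-\tau U))\lesssim\big(s+\delta+|\tau U|^{\beta'}\big)^{\alpha-1}.
$$

If $|w-\tau U|>1$, the same bound holds because $|\tau U|\ge1/2$ and $f$ is bounded. By Jensen's inequality the expectation is $O(m(s))$. This proves (3.2).

For layer functions $h_1,h_2$ at the same boundary, with widths $s_1\le s_2$, relations (3.1) and (3.2) yield

$$
|\operatorname{Cov}(S(h_1),S(h_2))|\lesssim s_1m(s_1)/N.\tag{3.3}
$$

**Locating the boundaries.** We aim at the precision

$$
\eta=t\quad\text{if }\alpha<3/2,\qquad \eta=(t\rho)^{1/2}\quad\text{if }\alpha\ge3/2.
$$

Then $t\le\eta\le\rho$ and $\eta\to0$, and $I(\eta)\asymp I(t)$ by (2.2). From (2.3) we have $1/N\lesssim t^2I(t)$. Hence $m(\eta)/(N\eta^{2\alpha-1})$ is $O(1)$ for $\alpha<3/2$, and is $O((t/\rho)^{5/2-\alpha}\log(e\rho/t))=O(1)$ for $\alpha\ge3/2$. Since $m(s)\le m(\eta)(s/\eta)^{\alpha-1}$ for $s\ge\eta$, we get

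$$
\frac{s\,m(s)}{Ns^{2\alpha}}\lesssim\Big(\frac\eta s\Big)^\alpha,\qquad s\ge\eta.\tag{3.4}
$$

Take a finite set of points in the open unit ball that determines the polynomials in $\mathcal P$. Surround these points by balls $B_i$ inside the unit ball. If the $B_i$ are small enough, there is $\Lambda\ge1$ such that

$$
\|q\|\le\Lambda\max_i|q(z_i)|\qquad\text{for all }q\in\mathcal P\text{ and all }z_i\in bB_i.\tag{3.5}
$$

Let $k_i$ be a smooth probability density supported in $B_i$. Let $\chi$ be smooth and even, equal to $1$ on $[-1/2,1/2]$, zero outside $(-1,1)$, and with $\chi'<0$ on $(1/2,1)$. Write $S_i(q,s)$ for $S(h)$ with $k=k_i$ and $\psi=\chi$.

Set $K=20\Lambda+1$, and fix $\bar s\le1$ with $(K+2)\bar s\le a$ for all admissible $a$. For $L\delta\le s\le\bar s$ we have $|r-p|\le s$ on the window $|z|\le b$. By F$_\alpha$ and G there is then a constant $c_3>0$ such that

$$
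\begin{aligned}
E[S_i(q,s)]&=0&&\text{if }q\ge u_++2s\text{ on }bB_i,\\
E[S_i(q,s)]&\ge2c_3s^\alpha&&\text{if }u_+-Ks\le q\le u_+-2s\text{ on }bB_i.
\end{aligned}\tag{3.6}
$$

We say that $q$ *passes at scale $s$* if

$$
S_i(q-3s,s)\ge c_3s^\alpha>S_i(q+3s,s)\qquad\text{for all }i.
$$

Suppose that $\|q-u_+\|\le Ks$, and that all these statistics differ from their expectations by less than $c_3s^\alpha$. Then (3.6) has two consequences.

(a) If $\|q-u_+\|\le s$, then $q$ passes.

(b) If $q$ passes, then $\|q-u_+\|\le5\Lambda s$.

For (b), note that neither $q\ge u_++5s$ nor $q\le u_+-5s$ can hold throughout $bB_i$. So each $bB_i$ contains a point where $|q-u_+|\le5s$, and (3.5) applies.

We now pass from coarse to fine scales, in the manner of Le Cam (1973). Let $q_{-1}$ be the largest constant $y\in\bar s\mathbb Z$, within a fixed interval containing all admissible values of $p(0)\pm a$, for which $S_1(y,\bar s)\ge c_3\bar s^\alpha$. Only boundedly many statistics are involved, each has variance $O(1/N)$, and $\|p-p(0)\|\le\bar s$. By (3.6), $\|q_{-1}-u_+\|\le5\bar s$ with probability tending to one.

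Fix $M\ge\max(L,1)$, and consider the scales $s_j=2^{-j}\bar s$, $j\ge0$, that are at least $M\eta$. For each of them take a lattice in $\mathcal P$ that comes within $s_j$ of every polynomial and has $O(1)$ points in each ball of radius $Ks_j$. Let $q_j$ be a lattice point that passes at scale $s_j$ and fulfills $\|q_j-q_{j-1}\|\le(10\Lambda+1)s_j$. Whenever one of these choices is impossible, use the zero polynomial. Call the last polynomial $\hat u_+$.

Consider the event that, for every $j$ and every lattice point $q$ with $\|q-u_+\|\le Ks_j$, the statistics $S_i(q\pm3s_j,s_j)$ differ from their expectations by less than $c_3s_j^\alpha$. By (3.3), (3.4) and Chebyshev's inequality, its complement has probability

$$
O\Big(\sum_j(\eta/s_j)^\alpha\Big)=O(M^{-\alpha}).
$$

On this event, suppose that $\|q_{j-1}-u_+\|\le10\Lambda s_j$. By (a), the lattice point nearest to $u_+$ is an admissible choice for $q_j$. Every admissible choice lies within $Ks_j$ of $u_+$, so (b) gives $\|q_j-u_+\|\le5\Lambda s_j=10\Lambda s_{j+1}$. Induction yields $\|\hat u_+-u_+\|\le\eta_1$, where $\eta_1=10\Lambda M\eta$.

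Construct $\hat u_-$ in the same way from the responses $-Y_i$, and set

$$
\tilde p=\tfrac12(\hat u_++\hat u_-),\qquad\tilde a=\tfrac12(\hat u_+(0)-\hat u_-(0)).
$$

With probability at least $1-CM^{-\alpha}-o(1)$,

$$
\|\tilde p-p\|\le\eta_1,\qquad|\tilde a-a|\le\eta_1.\tag{3.7}
$$

The estimator $\tilde p(0)$ is the counterpart of the local mid-range. It has rate $\delta$ when $\eta\asymp\delta$. In general we need a second step.

**Using the symmetry.** Condition on the first half of the sample and assume (3.7). From now on, constants may depend on $M$. Consider the scales $t_j=2^{j+4}\eta_1$, $j\ge0$, that are at most $\bar s$. Give them the weights $\omega_j=t_j^{\alpha-2}/m(t_j)$, and define the odd function

$$
\psi(y)=\sum_j\omega_j\Big\{\chi\Big(\frac{y-\tilde a}{t_j}\Big)-\chi\Big(\frac{y+\tilde a}{t_j}\Big)\Big\}.
$$

A weighting of dyadic tail scales is also used by Wang and Gao (2026), for location models.

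The weights decrease geometrically, so $\sum_{i\ge j}\omega_i\lesssim\omega_j$. The integrand of $I$ changes by a bounded factor over each dyadic block. Removing boundedly many blocks at either end therefore does not change the order of the integral, and

$$
\sum_j\omega_jt_j^{\alpha-1}=\sum_j\omega_j^2\,t_jm(t_j)=\sum_j\frac{t_j^{2\alpha-3}}{m(t_j)}\asymp I(\eta)\asymp I(t).\tag{3.8}
$$

Let $\Psi(x)=E[\psi(\varepsilon+x)]$. By symmetry, $\Psi(0)=0$. For $|x|\le3\eta_1$ we have $\varepsilon+x-\tilde a\le t_j/4$. So the first $\chi$-term is never evaluated on its falling flank, while its rising flank is met at a distance of order $t_j$ from the endpoint $a$. By F$_\alpha$, the derivative of its expectation is positive and of exact order $t_j^{\alpha-1}$. The same holds for the second term, taken with its minus sign. Hence

$$
\Psi'(x)\asymp I(t),\qquad|x|\le3\eta_1.\tag{3.9}
$$

Let $T(q)$ be the vector with components

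$$
T_l(q)=S\big(b^{-d}k_1(z/b)(z/b)^l\,\psi(y-q(z))\big),\qquad|l|<\beta,
$$

where $l$ is a multi-index. Let $\hat q$ minimize $|T(q)|$ over $\mathcal Q=\{q\in\mathcal P:\|q-\tilde p\|\le\eta_1\}$. Our estimator is $\hat r=\hat q(0)$.

The set $\mathcal Q$ contains $p$, and $|r-q|\le3\eta_1$ on the window for all $q\in\mathcal Q$. We have

$$
E[T_l(q)]=\int k_1(v)\,v^l\,g(bv)\,\Psi\big((r-q)(bv)\big)\,dv.
$$

Take the inner product with the coefficient vector of the polynomial $v\mapsto(p-q)(bv)$. Using (3.9) and $|r-p|\le L\delta$, we obtain

$$
|E[T(q)]|\ge I(t)\,(c\|q-p\|-C\delta),\qquad|E[T(p)]|\le CI(t)\delta.
$$

Set $Z=\sup_{q\in\mathcal Q}|T(q)-E[T(q)]|$. Since $|T(\hat q)|\le|T(p)|$, it follows that

$$
\|\hat q-p\|\lesssim\delta+Z/I(t).\tag{3.10}
$$

To bound $Z$, write $q=\tilde p+\eta_1\sum_l\vartheta_l(z/b)^l$, where $\vartheta$ ranges over a fixed convex body. A derivative of $T_l$ with respect to $\vartheta$, of any fixed order including zero, is a sum over $j$ and over the two boundaries. Each summand is $O(\omega_j)$ times $S(h)$ for a layer function $h$ of width $t_j$. By (3.3) and (3.8), the variance of the derivative is at most of order

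$$
\frac1N\sum_j\sum_{i\ge j}\omega_i\omega_j\,t_jm(t_j)\lesssim\frac{I(t)}N.
$$

Sobolev's inequality bounds $Z^2$ by the integrals over $\vartheta$ of finitely many squared centered derivatives. Thus $E[Z^2]\lesssim I(t)/N$, which is of order $\delta^2I(t)^2$ by (2.3).

Choose $M$ large in (3.7), and apply Markov's inequality to (3.10). This gives the upper bound.

**Theorem 1** *Let $0<\alpha<2$, $\beta>0$ and $d\ge1$, and let U$_\sigma$ hold. For each $\nu>0$ there are an estimator $\hat r$ and a constant $C$ such that*

$$
\limsup_{n\to\infty}\ \sup_{r,f,g}P\big(|\hat r-r(0)|>C\delta_n\big)\le\nu,
$$

*where the supremum extends over all $r,f,g$ fulfilling R$_\beta$, F$_\alpha$ and G. The estimator depends on $\tau,\sigma,\alpha,\beta,c_1,c_2,L$ and $\nu$, but not on $f$, $a$ or $g$.*

## 4 Lower bounds

We now fix $f$ and $g$, so that only $r$ is unknown.

**Assumption D** *The density $g$ equals a positive constant $g_0$ on the unit ball. The density $f$ fulfills F$_\alpha$ and is locally absolutely continuous on $(-a,a)$, with $|f'(y)|\lesssim(a-|y|)^{\alpha-2}$.*

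Write $H^2$ for the squared Hellinger distance between finite measures. It is subadditive under sums and mixtures, and it does not increase under Markov kernels. We construct $r_0,r_1$ fulfilling R$_\beta$, with $|r_1(0)-r_0(0)|\asymp\delta$, such that the corresponding laws $P_0,P_1$ of $(W,Y)$ satisfy

$$
H^2(P_0,P_1)\lesssim b^d(1+\tau/b)^{-2\sigma}\delta^2I(t).\tag{4.1}
$$

The right-hand side is of order $1/n$ by (2.3). By the two-point bound (Tsybakov, 2009, Chapter 2), every estimator has an error of at least $|r_1(0)-r_0(0)|/2$ with probability at least $\frac14(1-H^2/2)^{2n}$ under one of the two laws. This probability is bounded away from zero.

Let $c_0>0$ be a small constant. Let $\varphi$ be smooth, supported in $|v|\le1/4$, equal to a positive constant near zero, and such that $|\varphi|\le1$ and $|\nabla\varphi|\le1/2$. For small $s>0$ split $f=f^{\rm in}+f^{\rm out}$, with

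$$
f^{\rm in}(y)=f(y)\big\{1-\chi\big((a-|y|)/s\big)\big\}^2.
$$

By Assumption D, the derivative of $(f^{\rm in})^{1/2}$ has squared $L_2$-norm $O(s^{\alpha-2})$. Hence

$$
\int f^{\rm out}\lesssim s^\alpha,\qquad H^2\big(f^{\rm in},f^{\rm in}(\cdot-x)\big)\lesssim x^2s^{\alpha-2}.\tag{4.2}
$$

**Negligible errors.** Suppose $\tau^{\beta'}\lesssim\delta$. The right-hand side of (4.1) is then of order $b^d\delta^\alpha$. Take $r_0=0$ and $r_1(z)=c_0\delta\varphi(z/b)$. The distance $H^2(P_0,P_1)$ is at most the distance between the two laws of $(X,Y)$. By (4.2) with $s=\delta$, the latter is $O(b^d\delta^\alpha)$.

**Blurring.** Let $\beta>1$. Take

$$
r_0(z)=c_0z_1,\qquad r_1=r_0\circ\Phi,\qquad\Phi(z)=z+\delta\varphi(z/b)e_1,
$$

where $e_1,\dots,e_d$ are the unit vectors. The map $\Phi$ is a diffeomorphism. It equals the identity outside the window, and its Jacobian is $1+O(\delta/b)$.

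The vector $U$ is distributed as $(2V)^{1/2}$ times an independent standard normal vector, where $V$ is gamma with shape $\sigma/2$. Condition on $V$, and put $\tau'=\tau(2V)^{1/2}$ and $s=\min(\tau',b)$. Split $P_0$ and $P_1$ according to $f=f^{\rm in}+f^{\rm out}$. By (4.2), the inner parts have squared distance $O(b^d\delta^2s^{\alpha-2})$, even if $X$ is observed.

The outer parts have mass $O(s^\alpha)$. After normalization they are the images of the laws of $(X,W)$ and $(\Phi(X),W)$ under the same kernel, namely $(z,w)\mapsto(w,r_0(z)+\varepsilon')$ with $\varepsilon'$ drawn from the normalized $f^{\rm out}$. These two laws agree for $|z|>b$. For $|z|\le b$, the densities of the first coordinate have ratio $1+O(\delta/b)$. The conditional laws of the second coordinate are normal with scale $\tau'$, and their means differ by at most $\delta$. So the outer parts contribute at most of order

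$$
s^\alpha b^d\big\{(\delta/b)^2+(\delta/\tau')^2\big\}\lesssim b^d\delta^2s^{\alpha-2}.
$$

Since $\sigma\ge2$, the moment $E[V^{\alpha/2-1}]$ is finite. Averaging over $V$ gives

$$
H^2(P_0,P_1)\lesssim b^d\delta^2\min(\tau,b)^{\alpha-2}.\tag{4.3}
$$

This holds for every $\tau>0$ and every small $b$, with $\delta=b^\beta$. For $\delta\le\tau\lesssim b$ it is (4.1).

**Masking.** It remains to consider $\tau\ge2^{\sigma+2}b$. Here $t\asymp b^{\beta'}$ and $\rho\asymp\tau^{\beta'}$. A single bump will not do, because its presence could be detected from the distribution of the responses, without resolving its position. We therefore give both functions the same number of bumps and change only their arrangement.

Let $\varsigma_j=\pm1$ be the Prouhet–Thue–Morse signs (see Allouche and Shallit, 1999), defined by

$$
\sum_{j=0}^{2^\sigma-1}\varsigma_jx^j=\prod_{i=0}^{\sigma-1}\big(1-x^{2^i}\big).\tag{4.4}
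$$

For a background function $\bar r$, set

$$
r_0(z)=\bar r(z)+c_0\delta\sum_{\varsigma_j=-1}\varphi(z/b-je_d),\qquad
r_1(z)=\bar r(z)+c_0\delta\sum_{\varsigma_j=1}\varphi(z/b-je_d).
$$

Then $r_1(0)-r_0(0)=c_0\delta\varphi(0)$, and all bumps lie in $|z|\le\tau/4$. Put $\theta=c_0b^{\beta'}\asymp t$. We need two properties of the background.

(B1) We have $\bar r(b(v+je_d))=\theta v_1$ for $|v|\le1/4$ and $0\le j<2^\sigma$.

(B2) The functions $r_0$ and $-r_0$ each take values in $[\kappa,4\kappa]$ on a subset of $\{|z|\le\tau\}$ with volume of order $\tau^d$. Here $2\theta\le\kappa\le a/8$, with $\kappa\asymp\theta$ if $\alpha<1$ and $\kappa\asymp\rho$ if $\alpha\ge1$.

Let $\zeta$ be smooth, supported in $|v|<1/2$, and equal to $v_1$ for $|v|\le1/4$. Let $\zeta^*$ be smooth and odd, supported in $1/2<|v|<1$, and equal to $1$ on some ball. We choose $\bar r$ as follows.

- If $\beta\le1$, take $\bar r(z)=\theta\sum_j\zeta(z/b-je_d)+\kappa\zeta^*(z/\tau)$, with $\kappa=2\theta$ for $\alpha<1$ and $\kappa=2c_0\tau^\beta$ for $\alpha\ge1$.
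- If $\beta>1$, $d\ge2$ and $\alpha\ge1$, take $\bar r(z)=c_0z_1$ and $\kappa=c_0\tau/4$.
- If $\beta>1$, $d\ge2$, $\alpha<1$ and $\tau$ is bounded away from zero, take $\bar r(z)=c_0z_1\chi(2|z|/\tau)+\kappa\zeta^*(z/\tau)$ and $\kappa=2\theta$.

In each case (B1) and (B2) hold for small $c_0$. Apart from a linear term, $r_0$ and $r_1$ are finite sums of rescaled smooth functions, with amplitudes at most of order $c_0$ times the $\beta$-th power of their scales. So they fulfill R$_\beta$ for small $c_0$. Like the previous pairs, they even lie in an ordinary Hölder ball on $|z|\le1$.

The density $\lambda$ of $U$ is the Bessel kernel. It is positive and radially decreasing. For $|w|\ge1$ it is of exact order $|w|^{(\sigma-d-1)/2}e^{-|w|}$, and each of its derivatives is at most of this order; see Aronszajn and Smith (1961). Thus $\lambda_\tau=\tau^{-d}\lambda(\cdot/\tau)$ fulfills

$$
\lambda_\tau(w-z)\asymp\lambda_\tau(w),\qquad|\partial^l\lambda_\tau(w-z)|\lesssim\tau^{-|l|}\lambda_\tau(w),\qquad|w|\ge2\tau,\ |z|\le\tau.\tag{4.5}
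$$

Let $\pi_0,\pi_1$ denote the densities of $P_0,P_1$, and write $x=\big|a-|y|\big|$. We first bound $\pi_0$ from below. For $|y|\le a+\theta$, we have $f(y-r_0(z))\gtrsim(\kappa+x)^{\alpha-1}\asymp m(\theta+x)$ on one of the two sets in (B2). Integrating over this set gives

$$
\pi_0(w,y)\gtrsim m(\theta+x)\cdot\begin{cases}1,&|w|\le2\tau,\\\tau^d\lambda_\tau(w),&|w|>2\tau.\end{cases}\tag{4.6}
$$

Now we bound the difference. Put $\mu=c_0\delta/\theta\le1$. By (B1),

$$
(\pi_1-\pi_0)(w,y)=g_0b^d\int G_y(v)\sum_j\varsigma_j\lambda_\tau\big(w-b(v+je_d)\big)\,dv,\tag{4.7}
$$

where

$$
G_y(v)=f\big(y-\theta(v_1+\mu\varphi(v))\big)-f(y-\theta v_1).
$$

The function $G_y$ is supported in $|v|\le1/4$ and vanishes for $|y|>a+\theta$. It need not be square integrable, so we estimate it in a weak sense.

Fix $v_2,\dots,v_d$. The map $v_1\mapsto u=v_1+\mu\varphi(v)$ is a diffeomorphism of $[-1/4,1/4]$. Its inverse $\bar v$ fulfills $\bar v(u)=u+O(\mu)$ and $\bar v'(u)=1+O(\mu)$. For a smooth function $\Gamma$,

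$$
\int G_y(v)\Gamma(v_1)\,dv_1=\int_{-1/4}^{1/4}f(y-\theta u)\big\{\Gamma(\bar v(u))\bar v'(u)-\Gamma(u)\big\}\,du.
$$

The term in braces integrates to zero and is $O(\mu\sup(|\Gamma|+|\Gamma'|))$. If $x\le\theta$, we use $\int_{-1/4}^{1/4}f(y-\theta u)\,du\lesssim\theta^{\alpha-1}$. If $x>\theta$, we subtract $f(y)$ and use $|f(y-\theta u)-f(y)|\lesssim\theta x^{\alpha-2}$. Since $\mu\theta=c_0\delta$, both cases give

$$
\Big|\int G_y(v)\Gamma(v_1)\,dv_1\Big|\lesssim D(y)\sup_{|v_1|\le1/4}(|\Gamma|+|\Gamma'|),\qquad D(y)=\delta(\theta+x)^{\alpha-2}.\tag{4.8}
$$

Apply (4.8) to $\Gamma(v_1)=e^{-i\xi_1v_1}$, and apply Plancherel's theorem in the other coordinates. The Fourier transform of $G_y$ then fulfills

$$
\int(1+|\xi_1|)^{-2\sigma}|\hat G_y(\xi)|^2\,d\xi\lesssim D(y)^2\int(1+|\xi_1|)^{2-2\sigma}\,d\xi_1\lesssim D(y)^2.
$$

By (4.4), $|\sum_j\varsigma_je^{-ij\xi_d}|\lesssim\min(1,|\xi|)^\sigma$. Plancherel's theorem for (4.7) therefore yields

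$$
\int(\pi_1-\pi_0)^2(w,y)\,dw\lesssim b^d\int\frac{\min(1,|\xi|)^{2\sigma}}{(1+(\tau/b)^2|\xi|^2)^\sigma}\,|\hat G_y(\xi)|^2\,d\xi\lesssim b^d(b/\tau)^{2\sigma}D(y)^2.\tag{4.9}
$$

For $|w|>2\tau$ we need a pointwise bound. By (4.4), the sum in (4.7) is a difference of order $\sigma$ with steps of order $b$. By (4.5), this sum and its $v_1$-derivative are $O((b/\tau)^\sigma\lambda_\tau(w))$. Hence (4.8) gives

$$
|\pi_1-\pi_0|(w,y)\lesssim b^d(b/\tau)^\sigma\lambda_\tau(w)D(y).\tag{4.10}
$$

Now use $H^2\le\iint(\pi_1-\pi_0)^2/\pi_0$ and (4.6), together with (4.9) for $|w|\le2\tau$ and (4.10) for $|w|>2\tau$. We obtain

$$
H^2(P_0,P_1)\lesssim b^d(b/\tau)^{2\sigma}\big\{1+(b/\tau)^d\big\}\,\delta^2\int_0^a\frac{(\theta+x)^{2\alpha-4}}{m(\theta+x)}\,dx.
$$

Since $\theta\asymp t$, the integral is $O(I(t))$, and (4.1) follows.

The first two constructions cover all $\tau\lesssim b$, and hence all $\tau=O(\tau_1)$. Together with the third, they give the lower bound.

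**Theorem 2** *Let $0<\alpha<2$, and let U$_\sigma$ and D hold. Suppose that at least one of the following conditions is met:*

*(i) $\beta\le1$;*

*(ii) $\tau=O(\tau_1)$;*

*(iii) $d\ge2$ and $\alpha\ge1$;*

*(iv) $d\ge2$ and $\liminf\tau_n>0$.*

*Then there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\hat r}\ \sup_rP\big(|\hat r-r(0)|\ge c\delta_n\big)>0,
$$

*where the supremum extends over all $r$ fulfilling R$_\beta$. The estimators may depend on $f$ and $g$.*

## 5 Consequences

Assume that the classes in F$_\alpha$ and G contain a pair fulfilling D. Under any of the conditions (i)–(iv), Theorems 1 and 2 then identify $\delta_n$ as the minimax rate, and knowing $f$ and $g$ does not improve it. For $\tau=0$ this includes the optimality of the rate of Müller and Wefelmeyer (2010).

We can also decide, without conditions (i)–(iv), when the error-free rate is attainable. If $\tau=O(\tau_0)$, then $\delta_n\asymp n^{-\beta/(\alpha\beta+d)}$ and Theorem 1 applies. Suppose instead that $\tau/\tau_0\to\infty$ along a subsequence.

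For $\beta\le1$ we have $\tau_0=\tau_1$, and the ratio of $\delta_n$ to the error-free rate is $(\tau/\tau_1)^{\beta(1-A_0/A_1)}\ell_n^{-\beta/A_1}$. This tends to infinity because $A_0<A_1$, and Theorem 2 applies.

For $\beta>1$, put $\tau_*=\min(\tau,\tau_1)$ and use (4.3) with $b=(n\tau_*^{\alpha-2})^{-1/(2\beta+d)}$. Since $b\ge\tau_*$, we get $H^2\lesssim1/n$. Hence $b^\beta$ is a lower bound for the rate. Its ratio to the error-free rate is $(\tau_*/\tau_0)^{(2-\alpha)\beta/(2\beta+d)}$, which again tends to infinity. We have shown the following.

**Corollary** *Let $0<\alpha<2$, $\beta>0$ and $d\ge1$, and let U$_\sigma$ hold. Over the classes R$_\beta$, F$_\alpha$ and G, assumed to contain a pair fulfilling D, the rate $n^{-\beta/(\alpha\beta+d)}$ is attainable in the sense of Theorem 1 if and only if*

$$
\tau=O\big(n^{-\max(\beta,1)/(\alpha\beta+d)}\big).
$$

**Comparison with local averaging.** A deconvolution estimator has variance of order $1/N$ and bias of order $b^\beta$. It keeps its error-free rate as long as $\tau$ does not exceed the order of its bandwidth. For $\beta\le1$ the Corollary says the same of the nonregular rate. For $\beta>1$ the tolerance is much smaller: $\tau$ must not exceed the order of the estimation error itself. Smoother regression functions therefore require more accurate covariates if the fast rate is to be kept.

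**Errors of fixed size.** For fixed $\tau>0$, the rate (2.1) becomes

$$
\delta_n\asymp\begin{cases}
n^{-\beta/(2\beta+d+2\sigma-(2-\alpha)\beta')},&0<\alpha\le1,\\
n^{-\beta/(2\beta+d+2\sigma-(3-2\alpha)\beta')},&1\le\alpha<3/2,\\
(n\log n)^{-\beta/(2\beta+d+2\sigma)},&\alpha=3/2,\\
n^{-\beta/(2\beta+d+2\sigma)},&3/2<\alpha<2.
\end{cases}
$$

For $\alpha\le3/2$ this beats the deconvolution rate, for all $\beta$ and $d$. If $\beta\le1$ or $d\ge2$, all four rates are minimax. In these cases, errors in the covariates move the threshold for a gain over local averaging from $\alpha=2$ to $\alpha=3/2$.

**Other covariate errors.** Section 3 uses only that $U$ has a finite mean and that its characteristic function is the reciprocal of a polynomial of degree $\sigma$. Theorem 1 therefore holds for all such errors. The bound (4.3) was proved conditionally on $V$, so it also holds for normal $U$. For $\beta>1$, normal covariate errors thus also destroy the fast rate when $\tau/\tau_0\to\infty$.

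**Cases left open.** For $\beta>1$ and $\tau/\tau_1\to\infty$, Theorem 2 does not cover $d=1$, nor does it cover $\alpha<1$ with $\tau\to0$. There we have shown only that the minimax rate lies between $\tau_1^\beta$ and $\delta_n$. In the first case there is no direction along the level sets of a sloped background in which to rearrange the bumps. In the second, a smooth function cannot pass from a fixed slope to the flat pieces required by (B2) within a distance of order $\tau$. We have also not considered adaptation to $\alpha$, $\beta$ or $\tau$.

## References

[1] Allouche, J.-P. and Shallit, J. (1999). The ubiquitous Prouhet–Thue–Morse sequence. In: *Sequences and their Applications*, 1–16, London: Springer.

[2] Aronszajn, N. and Smith, K. T. (1961). Theory of Bessel potentials I. *Ann. Inst. Fourier* 11:385–475.

[3] Delaigle, A. (2008). An alternative view of the deconvolution problem. *Statist. Sinica* 18:1025–1045.

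[4] Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* 104:348–359.

[5] Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

[6] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.* 43:237–271.

[7] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21:1900–1925.

[8] Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). The geometry of nonparametric filament estimation. *J. Amer. Statist. Assoc.* 107:788–799.

[9] Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68:39–49.

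[10] Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *J. Amer. Statist. Assoc.* 97:523–534.

[11] Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15:614–633.

[12] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation. Asymptotic Theory*. New York: Springer.

[13] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42:1970–2002.

[14] Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics* 184:379–393.

[15] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1:38–53.

[16] Müller, U. U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with nonregular errors. *Comm. Statist. Theory Methods* 39:1619–1629.

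[17] Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21:169–184.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

[19] Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
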